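# Isotone Optimization for Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a partially ordered set and let $\mathscr H_d$ be the space of Hermitian $d\times d$ matrices with the operator norm. We write $A\le B$ if $B-A$ is positive semidefinite, and identify a real number with the corresponding multiple of the identity. Let $\mathscr M$ be the cone of isotone functions $g\colon X\to\mathscr H_d$. For a bounded $f\colon X\to\mathscr H_d$ put $\|f\|=\sup_x\|f(x)\|$ and define the *error* and the *defect* of $f$ by

$$E(f)=\inf_{g\in\mathscr M}\|f-g\|, \tag{1.1}$$

$$\varepsilon(f)=\min\{\varepsilon\ge0:\ f(x)\le f(y)+\varepsilon \text{ whenever } x\le y\}. \tag{1.2}$$

When $d=1$, problem (1.1) is the isotone optimization problem of Ubhaya [12, 13] with unit weights. His theory rests on the formula

$$E(f)=\varepsilon(f)/2, \tag{1.3}$$

and on solutions formed from suprema and infima of values of $f$. Two Hermitian matrices have no supremum unless they are comparable [7]. We ask to what extent comparisons of pairs still control the error.

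Our main results concern totally ordered sets. Let $\omega_d(\varepsilon)$ be the supremum of $E(f)$ over all totally ordered $X$ and all $f\colon X\to\mathscr H_d$ with $0\le f\le1$ and $\varepsilon(f)\le\varepsilon$. Throughout, $c$ and $C$ denote positive absolute constants.

In Section 2 we find the exact replacement for (1.3) on a finite totally ordered set. In Section 3 we prove, for $d\ge2$ and $0<\varepsilon\le1$, that

$$\omega_d(\varepsilon)\le C\sqrt{\varepsilon\log d},\qquad\text{whereas}\qquad \omega_d(\varepsilon)\ge c\ \text{ if }\ \varepsilon^2\log d\ge1. \tag{1.4}$$

Thus almost increasing data with values between $0$ and $1$ are close to increasing data when $\varepsilon\log d$ is small, however many points there are. No such statement holds uniformly in $d$. We also show that $\omega_d(\varepsilon)$ has the exact order $d^{1/3}\varepsilon^{2/3}$ when $\varepsilon\le d^{-2}$. For larger $\varepsilon$ we determine it to within a factor $C(\log d)^{1/4}$.

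In Section 4 we solve the corresponding problem for orthogonal projections up to constants. The worst distance from a totally ordered family of projections of defect at most $\varepsilon$ to a nested family has order $\min\{1,\varepsilon\sqrt{\log d}\}$. In Section 5 we show that on general partially ordered sets a small defect does not imply a small error, even for uniformly bounded $2\times2$ matrices.

Order restrictions on matrices occur in the estimation of covariance matrices; see Calvin and Dykstra [3]. Our question also belongs to the study of approximate relations among operators. Dimension-free stability holds for pairs of almost commuting Hermitian contractions (Lin [9]) and for approximate unitary representations of amenable groups (Kazhdan [8]). Choi [4] proved stability for approximate representations of semilattices by $2\times2$ matrices. We know of no earlier results of the type (1.4).

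Our basic example is a finite dyadic analogue of Foguel's power bounded operator [5], with anticommuting matrices used as in Pisier [11]. The upper bounds use binary trees of matrix factors, familiar from quantum measurement [1]. Section 4 also uses Arveson's distance formula [2] and an estimate similar to Gao's union bound [6].

We write $\|\cdot\|_1$ for the trace norm and $P^\perp=1-P$. A projection is always orthogonal. By Tychonoff's theorem, $E(f)$ is the supremum of the errors of the restrictions of $f$ to finite subsets. We may therefore take $X$ finite when bounding $E(f)$.

## 2. A Distance Formula for Totally Ordered Sets

Let $X=\{0,1,\dots,n\}$. A *spectral measure* on $\mathbb C^r$ is a family $\sigma=\{\sigma_x\}_{x\in X}$ of mutually orthogonal projections with sum $1$. Put

$$f(\sigma)=\sum_x f(x)\otimes\sigma_x .$$

For two spectral measures on the same space, write $\sigma\preceq\tau$ if $\sum_{x\le t}\tau_x\le\sum_{x\le t}\sigma_x$ for all $t$. This is Olson's spectral order [10].

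**Theorem 1.** *For every $f\colon\{0,\dots,n\}\to\mathscr H_d$,*

$$E(f)=\tfrac12\max_{\sigma\preceq\tau}\lambda_{\max}\big(f(\sigma)-f(\tau)\big), \tag{2.1}$$

*where the maximum is over spectral measures on all spaces $\mathbb C^r$. It is attained with $r=(n+2)d$.*

*Remark.* For $r=1$ the spectral measures are the points of $X$, and the right side of (2.1) becomes $\varepsilon(f)/2$. Commuting pairs $\sigma,\tau$ give nothing more. Any excess over (1.3) comes from noncommuting pairs.

*Proof.* If $g\in\mathscr M$ and $\sigma\preceq\tau$, summation by parts gives

$$g(\tau)-g(\sigma)=\sum_{t<n}\big(g(t+1)-g(t)\big)\otimes\sum_{x\le t}(\sigma_x-\tau_x)\ge0.$$

Since $\|f(\sigma)-g(\sigma)\|\le\|f-g\|$, and likewise for $\tau$, the right side of (2.1) is at most $E(f)$.

For the converse we may assume $E(f)>0$. By the Hahn–Banach theorem there are $y_x\in\mathscr H_d$ with

$$\sum\|y_x\|_1=1,\qquad \sum\operatorname{tr}y_xf(x)=E(f),\qquad \sum\operatorname{tr}y_xg(x)\le0\quad(g\in\mathscr M).$$

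Testing on constants and step functions shows that $S_t=\sum_{x\le t}y_x\ge0$ and $S_n=0$. Put $S_{-1}=0$. Let $a_x,b_x$ be the positive and negative parts of $y_x$, so that $\sum\operatorname{tr}a_x=1/2$.

We use the standard lurking isometry argument. Since $S_{t-1}+a_t=S_t+b_t$, there is a unitary $U_t$ with

$$U_t\big(S_{t-1}^{1/2}v,\ a_t^{1/2}v\big)=\big(S_t^{1/2}v,\ b_t^{1/2}v\big),\qquad v\in\mathbb C^d.$$

Let $\mathbb C^r=H\oplus H_0\oplus\dots\oplus H_n$, each summand being $\mathbb C^d$. Let $U_t$ act on $H\oplus H_t$ and fix the other summands. Put $U=U_n\cdots U_0$ and $Vv=(0,a_0^{1/2}v,\dots,a_n^{1/2}v)$. Then $UVv=(0,b_0^{1/2}v,\dots,b_n^{1/2}v)$.

Let $\sigma_x$ project onto $H_x$, with $H$ added when $x=0$. Let $\tau_x$ project onto $U^*H_x$, with $U^*H$ added when $x=n$. Since $U^*H_t\subset H\oplus H_0\oplus\dots\oplus H_t$, we have $\sigma\preceq\tau$. Also $V^*\sigma_xV=a_x$ and $V^*\tau_xV=b_x$.

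Let bars denote entrywise conjugation, so that $\bar\sigma\preceq\bar\tau$. The vector $\psi=\sum_ie_i\otimes\overline{Ve_i}$ satisfies $\|\psi\|^2=1/2$ and

$$\big\langle(f(\bar\sigma)-f(\bar\tau))\psi,\psi\big\rangle=\sum_x\operatorname{tr}f(x)(a_x-b_x)=E(f).$$

This proves (2.1). ∎

## 3. Dependence of the Error on the Size of the Matrices

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1$.*

(A) *If $\varepsilon d^2\le1$, then*

$$c\,d^{1/3}\varepsilon^{2/3}\le\omega_d(\varepsilon)\le C\,d^{1/3}\varepsilon^{2/3}.$$

(B) *If $\varepsilon d^2\ge1$ and $\Lambda=1+\log(\varepsilon d^2)$, then*

$$c\min\{1,\varepsilon^{1/2}\Lambda^{1/4}\}\le\omega_d(\varepsilon)\le C\min\{1,\varepsilon^{1/2}\Lambda^{1/2}\}.$$

*Remarks.* (i) Both assertions of (1.4) follow. For the second, note that $\varepsilon^2\log d\ge1$ implies $\varepsilon\ge1/d$, and hence $\Lambda\ge\log d$.

(ii) For each fixed $d\ge2$ the sharp exponent as $\varepsilon\to0$ is $2/3$. In particular, (1.3) does not survive even with a constant depending on $d$.

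(iii) The powers of $\Lambda$ in (B) do not match, and we have not determined the correct one.

We first prove five lemmas. The first two give the upper bounds.

**Lemma 1.** *Let $\varepsilon>0$ and $N=2^L$, and let $f_0,\dots,f_N\in\mathscr H_d$ have defect at most $\varepsilon$. For a dyadic interval $I=[a,b]\subset[0,N]$ with integer endpoints put $D_I=f_b-f_a+2\varepsilon$. Suppose that $\|D_I\|\le\Delta_k$ whenever $I$ has length $2^{L-k}$. Then there is an increasing sequence $g$ with $g_0=f_0$, $g_N=f_N+2\varepsilon$ and*

$$\|f-g\|\le\Big(8\varepsilon\sum_{k<L}\Delta_k\Big)^{1/2}+(2L+2)\varepsilon .$$

*Proof.* Each $D_I$ is positive definite. If $I',I''$ are the left and right halves of $I$, then $D_{I'}+D_{I''}=D_I+2\varepsilon$. Define

$$K_I=\big(D_I(D_I+2\varepsilon)^{-1}\big)^{1/2},\qquad W_{[0,N]}=1,\qquad W_{I'}=W_{I''}=K_IW_I .$$

All these matrices are contractions. The positive matrices $G_I=W_I^*D_IW_I$ satisfy $G_{I'}+G_{I''}=G_I$. Hence there is an increasing $g$ with $g_0=f_0$ and $g_b-g_a=G_{[a,b]}$ for all dyadic $[a,b]$. In particular $g_N=f_N+2\varepsilon$.

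Fix $j<N$ and a unit vector $v$. Let $I_k=[a_k,b_k]$, $0\le k\le L$, be the dyadic intervals descending from $[0,N]$ to $[j,j+1]$. Put

$$v_k=W_{I_k}v,\qquad B_k=f_j-f_{a_k}+\varepsilon,\qquad h_k=\langle g_{a_k}v,v\rangle+\langle B_kv_k,v_k\rangle .$$

The defect condition gives $0\le B_k\le D_{I_k}$.

If $I_{k+1}$ is the left half of $I_k$, then $B_{k+1}=B_k$. If it is the right half, then $D_{I_k'}+B_{k+1}=B_k+2\varepsilon$. In either case

$$\begin{aligned}|h_{k+1}-h_k|&\le|\langle B_kv_{k+1},v_{k+1}\rangle-\langle B_kv_k,v_k\rangle|+2\varepsilon\\ &\le2\Delta_k^{1/2}\,\|D_{I_k}^{1/2}(v_k-v_{k+1})\|+2\varepsilon .\end{aligned}\tag{3.1}$$

Since $K_I$ is a function of $D_I$,

$$D_I(1-K_I)^2\le D_I(1-K_I^2)^2\le2\varepsilon(1-K_I^2).$$

Therefore

$$\|D_{I_k}^{1/2}(v_k-v_{k+1})\|^2\le2\varepsilon\big(\|v_k\|^2-\|v_{k+1}\|^2\big),$$

and the sum of these quantities is at most $2\varepsilon$. Summing (3.1) and using the Cauchy–Schwarz inequality, we obtain

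$$|h_L-h_0|\le\Big(8\varepsilon\sum_{k<L}\Delta_k\Big)^{1/2}+2L\varepsilon .$$

Finally, $h_0=\langle f_jv,v\rangle+\varepsilon$ and $h_L=\langle g_jv,v\rangle+\varepsilon\|v_L\|^2$. ∎

**Lemma 2.** *Let $0<\varepsilon\le1$, let $m\ge1$ be an integer, and let $L$ be the least integer with $2^{L-1}\ge3d/\varepsilon$. Put*

$$\Sigma=\sum_{k<L}\min\Big\{3,\ \frac{2d}{m2^k}+3d\varepsilon\Big\},\qquad \delta=(8\varepsilon\Sigma)^{1/2}+2(L+m)\varepsilon .$$

*Then $\omega_d(\varepsilon)\le4\delta$.*

*Proof.* Let $0\le f\le1$ have defect at most $\varepsilon$. We first show that $E(f)\le\delta$ if $X=\{0,\dots,n\}$ and $n\le2^{L-1}$.

Extend $f$ to $[0,n]$ by linear interpolation, which does not increase the defect. The function $\phi(t)=\max_{s\le t}\operatorname{tr}f(s)$ is continuous and nondecreasing with values in $[0,d]$, and $\phi-d\varepsilon\le\operatorname{tr}f\le\phi$. For $s\le t$ the matrix $f(t)-f(s)+\varepsilon$ is positive, so its norm is at most its trace. Hence

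$$\|f(t)-f(s)+2\varepsilon\|\le\min\{3,\ \phi(t)-\phi(s)+3d\varepsilon\}. \tag{3.2}$$

Divide $[0,n]$ into $m2^{L-1}$ intervals, on each of which $\phi$ increases by at most $d/(m2^{L-1})$. Add the integers as division points, and repeat points until there are exactly $m2^L$ intervals. Group these into $m$ consecutive blocks of $2^L$ intervals.

By (3.2), Lemma 1 applies in each block with $\sum\Delta_k=\Sigma$. Add $2i\varepsilon$ to the approximant in block $i$, where $0\le i<m$. The approximants then agree at common endpoints and form an increasing sequence within $\delta$ of $f$.

Now let $X$ be any finite totally ordered set. Let $x_0$ be its first point, and let $x_{i+1}$ be the first point after $x_i$ with $\|f(x_{i+1})-f(x_i)\|>3\delta$, if there is one. Suppose this process reaches $x_n$ with $n=2^{L-1}$. By the first part there is an isotone $g$ within $\delta$ of $f$ on $\{x_0,\dots,x_n\}$. Each increment of $g$ is positive and has norm, and hence trace, greater than $\delta$. Thus $n\delta<d(1+2\delta)$. Since $\delta\ge\varepsilon$, this gives $n<3d/\varepsilon$, a contradiction.

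The process therefore stops earlier, and the first part applies to all the selected points. Extend the resulting $g$ to $X$ as a step function. Its distance from $f$ is at most $4\delta$. ∎

The next fact is a standard part of the geometry of two subspaces.

**Lemma 3.** *If $P,P'$ are projections on $\mathbb C^d$ and $\eta\ge0$, then $P\le P'+\eta$ if and only if $\|P'^\perp P\|\le\eta$.*

*Proof.* Put $D=P-P'$. Then $D^2$ commutes with $P$, and $PD^2=PP'^\perp P$. Let $\lambda>0$. If $Dv=\lambda v$ with $v\ne0$, then $Pv\ne0$, and $Pv$ is an eigenvector of $PP'^\perp P$ for $\lambda^2$. Conversely, if $w$ is such an eigenvector, then $Pw=w$ and $\langle Dw,w\rangle\ge0$. Hence $(D+\lambda)w$ is a nonzero eigenvector of $D$ for $\lambda$. ∎

**Lemma 4.** *Let $L\ge1$, $n=2^L$ and $0<\kappa\le1/80$. There are projections $P_0=0,P_1,\dots,P_{2n}=1$ on $\mathbb C^{2n}$ and a matrix $\rho$ with $0\le\rho\le1/n$ and $\operatorname{tr}\rho=1$, such that*

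(i) $\|P_j^\perp P_i\|\le\kappa/\sqrt L$ *for $i\le j$;*

(ii) *for $1\le t\le n$, both $P_{2t-1}$ and $P_{2t}$ have rank $2t$, and $\pi_t=P_{2t-1}-P_{2t-2}$ is a projection of rank $2$;*

(iii) $\sum_{t=1}^n\operatorname{tr}\rho\pi_t\ge1+\kappa/4$.

*Proof.* Starting with the $1\times1$ matrix $A_0=0$, define

$$A_{k+1}=\begin{pmatrix}A_k&0\\1&-A_k\end{pmatrix}.$$

By induction, $A_k^*A_k+A_kA_k^*=k$. Thus $A=A_L$ satisfies $\|A\|\le\sqrt L$ and $\operatorname{tr}A^*A=nL/2$.

Index the coordinates of $\mathbb C^n$ by $0,\dots,n-1$, and let $Q_t$ project onto those less than $t$. For $1\le s<n$ there is exactly one dyadic block $J_s$ of indices whose right half begins at $s$. The recursion gives $A=\sum_sU_s$, where $U_s$ is, up to sign, the translation from the left half of $J_s$ to its right half and is zero elsewhere. Put $U_n=0$, $A^{(r)}=\sum_{s\le r}U_s$ and $\eta=\kappa/\sqrt L$. Define

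$$\mathscr G(t,r)=\{(u,\ v+\eta A^{(r)}u):\ u,v\in Q_t\mathbb C^n\}.$$

Let $P_{2t-1}$ and $P_{2t}$ project onto $\mathscr G(t,t-1)$ and $\mathscr G(t,t)$, respectively. Since $\dim\mathscr G(t,r)=2t$ and $\mathscr G(t-1,t-1)\subset\mathscr G(t,t-1)$, (ii) holds.

To prove (i), let $(t,r)$ precede $(t',r')$ in this sequence. The distance of $(u,v+\eta A^{(r)}u)\in\mathscr G(t,r)$ from $\mathscr G(t',r')$ is at most

$$\eta\Big\|\sum_{r<s\le r'}Q_{t'}^\perp U_sQ_tu\Big\| .$$

Here $t\le s\le t'$. If a term is nonzero, then $J_s$ contains $t-1$ in its left half and $t'$ in its right half. At most one dyadic block has this property. The distance is therefore at most $\eta\|u\|$, which proves (i).

To prove (iii), put $\Gamma(t,r)=Q_t^\perp A^{(r)}Q_t$ for $r\le t$. Only blocks $J_s$ having $t$ in their right halves contribute. There are at most $L$ such blocks, and their left halves are disjoint. Hence $\|\Gamma(t,r)\|\le\sqrt L$.

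The space $\mathscr G(t,r)$ is the graph, over the range of $Q_t\oplus Q_t$, of the operator $T(u,v)=(0,\eta\Gamma(t,r)u)$, and $\|T\|\le\kappa$. Relative to that range and its complement, the projection onto the graph is

$$\begin{pmatrix}1\\T\end{pmatrix}(1+T^*T)^{-1}\begin{pmatrix}1&T^*\end{pmatrix}.$$

It differs from $(Q_t\oplus Q_t)+T+T^*$ by at most $2\kappa^2$ in norm.

Let $F_j=Q_{j+1}-Q_j$. We have $A^{(j)}F_j=0$ and $F_jA^{(j)}Q_j=F_jA$. It follows that $\Gamma(j+1,j)-\Gamma(j,j)=-F_jA$, and so

$$\pi_{j+1}=\begin{pmatrix}F_j&-\eta A^*F_j\\-\eta F_jA&F_j\end{pmatrix}+R_j,\qquad\|R_j\|\le4\kappa^2 .$$

The displayed block matrix has rank at most $3$. Thus $R_j$ has rank at most $5$, and $\|R_j\|_1\le20\kappa^2$. Summing over $j$ gives

$$\sum_t\pi_t=1-\kappa M+R,\qquad M=\frac1{\sqrt L}\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad\|R\|_1\le20\kappa^2n .$$

Here $\|M\|\le1$, $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=n$. With $\rho=(1-M)/(2n)$ we obtain

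$$\sum_t\operatorname{tr}\rho\pi_t\ge1+\kappa/2-20\kappa^2\ge1+\kappa/4 .\qquad ∎$$

The last lemma scales the defect of an example by $\alpha^2$ while retaining, for suitable parameters, an error of order $\alpha$.

**Lemma 5.** *Let $P_0=0,P_1,\dots,P_{2n}\in\mathscr H_k$ satisfy $0\le P_i\le1$ and have defect at most $\eta$. Suppose that the matrices $\pi_t=P_{2t-1}-P_{2t-2}$ are projections whose ranks sum to $k$, and put $\nu_t=P_{2t}-P_{2t-1}$. Suppose that $\rho\ge0$ and $\gamma>0$ satisfy*

$$\operatorname{tr}\rho=1,\qquad\sum_t\|\pi_t\rho\|_1\le2,\qquad\sum_t\operatorname{tr}\rho\nu_t\le-\gamma .$$

*If $p,q$ are positive integers, $\alpha>0$, $pq\alpha^2\le1$ and $d\ge(q+1)k$, then*

$$\omega_d(\eta\alpha^2)\ge\frac\gamma{26}\min\{pq\alpha^2,\ \alpha/\sqrt p\}.$$

*Proof.* Padding with zeros and compressing shows that $\omega_d$ is nondecreasing in $d$. We may thus work in dimension $(q+1)k$, with coordinates $y\in\mathbb C^k$ and $z_{i,t}\in\operatorname{ran}\pi_t$ for $1\le i\le q$ and $1\le t\le n$.

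We define a sequence $f$, starting at $0$, by giving its increments as quadratic forms. There are $m=pq$ rounds, and each index $i$ is used in $p$ of them. In a round using $i$ we add, successively for $t=1,\dots,n$, the three increments

$$\tfrac12\|p^{-1/2}z_{i,t}+\alpha\pi_ty\|^2,\qquad\tfrac12\|p^{-1/2}z_{i,t}-\alpha\pi_ty\|^2,\qquad\alpha^2\langle\nu_ty,y\rangle . \tag{3.3}$$

The first two are nonnegative and have sum $p^{-1}\|z_{i,t}\|^2+\alpha^2\langle\pi_ty,y\rangle$. Except between such a pair, $f$ is block diagonal. Its $z$-block lies between $0$ and $1$, and its $y$-block between $0$ and $m\alpha^2$. A value between a pair lies between its two neighbors. Hence $0\le f\le1$.

To bound a sum of consecutive increments from below, discard an incomplete pair at either end and then discard the $z$-block. What remains is $\alpha^2$ times a matrix of one of two forms:

- $P_b-P_a$ with $a\le b$;
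- $(P_{2n}-P_a)+lP_{2n}+P_b$ with $l\ge0$.

Both are at least $-\eta$. Thus $\varepsilon(f)\le\eta\alpha^2$.

Write the sequence as $f_0,\dots,f_N$. For any $S_1,\dots,S_N\ge0$, with $S_0=S_{N+1}=0$,

$$-\sum_{j=1}^N\operatorname{tr}S_j(f_j-f_{j-1})\le E(f)\sum_{j=0}^N\|S_{j+1}-S_j\|_1 . \tag{3.4}$$

Indeed, the left side does not decrease when $f$ is replaced by $f-g$ with $g\in\mathscr M$, and we may then sum by parts.

Put $\lambda=\alpha\sqrt p\le1$. For the triple (3.3), let $T_\pm y$ have components $y$ and $z_{i,t}=\pm\lambda\pi_ty$, all others being zero. Assign to its three increments the matrices

$$T_-\rho T_-^*,\qquad T_+\rho T_+^*,\qquad\rho\oplus0 .$$

The first two pair to zero with their increments. Hence the left side of (3.4) is at least $m\alpha^2\gamma$. Also

$$\|T_\pm\rho T_\pm^*-\rho\oplus0\|_1\le(2\lambda+\lambda^2)\|\pi_t\rho\|_1\le3\lambda\|\pi_t\rho\|_1 ,$$

so $\sum\|S_{j+1}-S_j\|_1\le2+24m\lambda$. Therefore $E(f)\ge\gamma m\alpha^2/(2+24m\lambda)$, which implies the assertion. ∎

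*Proof of Theorem 2.*

(A) Apply Lemma 2 with $m=\lceil(d/\varepsilon)^{1/3}\rceil$. Then $d\le m$, $d\le\varepsilon m^3$ and $L\le Cm$. Hence

$$\Sigma\le4d/m+3d\varepsilon L\le C\varepsilon m^2 ,$$

and $\delta\le C\varepsilon m\le Cd^{1/3}\varepsilon^{2/3}$.

For the lower bound, apply Lemma 5 to the scalar sequence $0,1,0$, for which $k=n=\eta=\rho=\gamma=1$. Take $\alpha=\sqrt\varepsilon$, $q=d-1$ and $p=\lfloor(\varepsilon d^2)^{-1/3}\rfloor$. Then

$$\tfrac14d^{1/3}\varepsilon^{2/3}\le pq\alpha^2\le1,\qquad\alpha/\sqrt p\ge d^{1/3}\varepsilon^{2/3} .$$

(B) Since $\omega_d\le1/2$, we may assume $\varepsilon\Lambda\le1$ in proving the upper bound. Apply Lemma 2 with $m=\lceil\varepsilon^{-1/2}\rceil$. Since $d/m\le d\sqrt\varepsilon$,

$$L\le C\big(\Lambda+\log(1/\varepsilon)\big),\qquad\Sigma\le C\Lambda+3L\min\{1,d\varepsilon\}.$$

If $d\le\varepsilon^{-3/4}$, then $d\varepsilon\log(1/\varepsilon)\le C$. Otherwise $\log(1/\varepsilon)\le2\Lambda$. In both cases $\Sigma\le C\Lambda$. Also $(L+m)\varepsilon\le C(\varepsilon\Lambda+\sqrt\varepsilon)$. Thus $\delta\le C\sqrt{\varepsilon\Lambda}$.

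For the lower bound, suppose first that $d\sqrt\varepsilon<8$, so that $\Lambda\le C$. Use the sequence $0,1,0$ with $\alpha=\sqrt\varepsilon$, $p=1$ and $q=\min\{d-1,\lfloor1/\alpha\rfloor\}$. Since $q\ge1/(2\alpha)$, Lemma 5 gives $\omega_d(\varepsilon)\ge c\sqrt\varepsilon$.

If $d\sqrt\varepsilon\ge8$, let $L$ be the largest integer with $2^{L+2}\le d\sqrt\varepsilon$. Then $L\ge1$ and $L\ge c\Lambda$. Take the projections of Lemma 4 with $\kappa=1/80$. Since $\sum(\pi_t+\nu_t)=1$ and $\|\pi_t\rho\|_1\le2/n$, they satisfy the hypotheses of Lemma 5 with

$$k=2^{L+1},\qquad\eta=\kappa/\sqrt L,\qquad\gamma=\kappa/4 .$$

Choose $\alpha=\min\{1,\sqrt{\varepsilon/\eta}\}$, $p=1$ and $q=\lfloor1/\alpha\rfloor$. Then $\eta\alpha^2\le\varepsilon$ and $(q+1)k\le2k/\sqrt\varepsilon\le d$. Consequently

$$\omega_d(\varepsilon)\ge c\alpha\ge c\min\{1,\varepsilon^{1/2}\Lambda^{1/4}\}.\qquad ∎$$

## 4. Approximation of Projections by Nested Projections

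We now require both the data and the approximant to consist of projections. By Lemma 3, a family $\{P_x\}$ has defect at most $\varepsilon$ exactly when

$$\|P_y^\perp P_x\|\le\varepsilon\qquad\text{for }x\le y . \tag{4.1}$$

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon\le1$.*

(i) *If $X$ is totally ordered and the projections $P_x$ on $\mathbb C^d$ satisfy* (4.1), *then there is an isotone family of projections $N_x$ with*

$$\sup_x\|P_x-N_x\|\le C\varepsilon\sqrt{\log d}.$$

(ii) *There are a finite totally ordered $X$ and projections $P_x$ on $\mathbb C^d$ satisfying* (4.1) *such that*

$$\max_x\|P_x-N_x\|\ge c\min\{1,\varepsilon\sqrt{\log d}\}$$

*for every family of $d\times d$ matrices, Hermitian or not, with $N_xN_y=N_{\min(x,y)}$ for all $x,y$.*

*Remark.* Condition (4.1) says that $\|P_xP_y-P_{\min(x,y)}\|\le\varepsilon$ for all $x,y$. Thus (ii) gives arbitrarily accurate approximate representations of finite commutative semigroups, by projections, that stay a fixed distance from all representations on the same space. This contrasts with Kazhdan's theorem for amenable groups [8]. It also shows that Choi's theorem for $2\times2$ matrices [4] cannot hold uniformly in the size of the matrices.

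We use Arveson's formula [2] in the following finite-dimensional form. If $Q_1\le\dots\le Q_m$ are projections and $B$ is a matrix, then there is a matrix $T$ leaving every $\operatorname{ran}Q_t$ invariant with

$$\|B-T\|=\max_t\|Q_t^\perp BQ_t\| . \tag{4.2}$$

**Lemma 6.** *Let $n=2^L$, and let the projections $P_1,\dots,P_{n-1}$ on $\mathbb C^d$ satisfy* (4.1). *There are an isometry $V\colon\mathbb C^d\to\mathbb C^{nd}$ and projections $Q_1\le\dots\le Q_{n-1}$ on $\mathbb C^{nd}$ such that*

$$\|Q_t^\perp VP_t\|\le4\varepsilon\sqrt L,\qquad\|Q_tVP_t^\perp\|\le4\varepsilon\sqrt L\qquad\text{for all }t .$$

*Proof.* Use the dyadic blocks $J_s$ of Lemma 4. Put $W_J=1$ for $J=\{0,\dots,n-1\}$. If $J=J_s$ has left and right halves $J',J''$, put

$$W_{J'}=P_sW_J,\qquad W_{J''}=P_s^\perp W_J .$$

Then $\|W_Jv\|^2=\|W_{J'}v\|^2+\|W_{J''}v\|^2$, so $Vv=(W_{\{j\}}v)_{0\le j<n}$ is an isometry. Let $Q_t$ project onto the components $j<t$.

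Fix a unit vector $v\in\operatorname{ran}P_t$. Let $J_{s_0}\supset\dots\supset J_{s_l}=J_t$ be the blocks descending from the whole index set to $J_t$. Put $v_k=W_{J_{s_k}}v$ and $w_k=v_k-v_{k+1}$. Then $w_k\perp v_{k+1}$ and $\sum\|w_k\|^2\le1$. Define $\mu_k\ge0$ by

$$\mu_k^2=\|P_t^\perp v_k\|^2+\sum_{i<k,\ s_i>t}\|w_i\|^2,$$

and put $\mu=\max_k\mu_k$. We have $\mu_0=0$ and $\mu_l=\|Q_t^\perp Vv\|$.

If $s_k<t$, then $w_k\in\operatorname{ran}P_{s_k}$, so $\|P_t^\perp w_k\|\le\varepsilon\|w_k\|$. Hence $|\mu_{k+1}-\mu_k|\le\varepsilon\|w_k\|$ and

$$\mu_{k+1}^2-\mu_k^2\le2\mu\varepsilon\|w_k\| . \tag{4.3}$$

If $s_k>t$, then $w_k\in\operatorname{ran}P_{s_k}^\perp$, so $\|P_tw_k\|\le\varepsilon\|w_k\|$. Since $\|w_k\|^2=\|v_k\|^2-\|v_{k+1}\|^2$,

$$\mu_{k+1}^2-\mu_k^2=\|P_tv_k\|^2-\|P_tv_{k+1}\|^2\le2\varepsilon\|w_k\| . \tag{4.4}$$

The sum of $\|w_k\|^2$ is at most $1$ over the indices in (4.3), and at most $\mu^2$ over those in (4.4). There are at most $L$ indices in all. The Cauchy–Schwarz inequality gives $\mu^2\le4\mu\varepsilon\sqrt L$, which proves the first estimate. The second follows by reversing the order and exchanging each $P_s$ with $P_s^\perp$. ∎

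*Proof of Theorem 3.*

(i) We may assume $\varepsilon<1$. By (4.1), $P_y$ is injective on $\operatorname{ran}P_x$ for $x\le y$, so the rank is nondecreasing. Two members of equal rank differ in norm by at most $\varepsilon$. It therefore suffices to approximate one representative of each rank. Repeating a term if necessary, we obtain a sequence as in Lemma 6 with $L=\lceil\log_2(d+2)\rceil$.

Put $\delta=4\varepsilon\sqrt L$. If $\delta>1/16$, take $N_t=0$. Otherwise let $\Pi=VV^*$. Inserting $P_t+P_t^\perp$ between $V$ and $V^*$ gives $\|Q_t^\perp\Pi Q_t\|\le2\delta$. By (4.2) there is a matrix $T$ leaving every $\operatorname{ran}Q_t$ invariant with $\|T-\Pi\|\le2\delta$.

On the circle $|z-1|=1/2$ the resolvents of $\Pi$ and $T$ have norms at most $2$ and $4$, respectively. The idempotent

$$R=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-T)^{-1}\,dz$$

thus satisfies $\|R-\Pi\|\le8\delta$. It leaves every $\operatorname{ran}Q_t$ invariant. Let $N_t$ project onto

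$$V^*(\operatorname{ran}R\cap\operatorname{ran}Q_t).$$

These spaces increase with $t$.

If $v\in\operatorname{ran}P_t$ is a unit vector, then $V^*RQ_tVv\in\operatorname{ran}N_t$ and

$$\|V^*RQ_tVv-v\|\le\|R-\Pi\|+\|Q_t^\perp Vv\|\le9\delta .$$

Hence $\|N_t^\perp P_t\|\le9\delta$.

If $w\in\operatorname{ran}R\cap\operatorname{ran}Q_t$, then $\|V^*w\|=\|\Pi w\|\ge\|w\|/2$ and $\|P_t^\perp V^*w\|\le\delta\|w\|$. Hence $\|P_t^\perp N_t\|\le2\delta$. Since $P_t-N_t=N_t^\perp P_t-N_tP_t^\perp$, we conclude that $\|P_t-N_t\|\le11\delta$.

(ii) Let $\delta=\max_x\|P_x-N_x\|$. We may assume $\delta<1$, in which case the idempotent $N_x$ has the same rank as $P_x$. For $x\le y$ the difference $N_y-N_x$ is an idempotent of rank $\operatorname{rank}P_y-\operatorname{rank}P_x$.

For $d=2,3$, take two projections of rank one at distance $\varepsilon$. Their approximants coincide, so $\delta\ge\varepsilon/2$.

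For $d\ge4$, take the projections of Lemma 4, padded with zeros, with

$$L=\lfloor\log_2d\rfloor-1,\qquad\kappa=\min\{1/80,\ \varepsilon\sqrt L\}.$$

Then $N_0=0$ and $N_{2t}=N_{2t-1}$. The matrices $\pi_t'=N_{2t-1}-N_{2t-2}$ have rank $2$ and sum $N_{2n}$. Since $\pi_t-\pi_t'$ has rank at most $4$ and norm at most $2\delta$, we have $|\operatorname{tr}\rho(\pi_t-\pi_t')|\le8\delta/n$. Therefore

$$1+\kappa/4\le\sum_t\operatorname{tr}\rho\pi_t\le|\operatorname{tr}\rho N_{2n}|+8\delta\le1+9\delta .$$

Thus $\delta\ge\kappa/36$. ∎

## 5. Partially Ordered Sets

Let $\mathscr Y$ be a real ordered vector space with an Archimedean order unit $1$ and norm $\|A\|=\inf\{t:-t\le A\le t\}$. Definitions (1.1) and (1.2) apply to functions with values in $\mathscr Y$. We say that $\mathscr Y$ has *approximate Riesz interpolation* if, whenever $A_j\le B_i$ for $i,j=1,2$ and $\delta>0$, there is a $Z$ with

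$$A_j\le Z\le B_i+\delta,\qquad i,j=1,2 . \tag{5.1}$$

**Theorem 4.**

(i) *If $\mathscr Y$ has approximate Riesz interpolation, then $E(f)=\varepsilon(f)/2$ for every finite partially ordered $X$ and every $f\colon X\to\mathscr Y$.*

(ii) *Otherwise there are finite sets $X_n\subset\mathbb Z^4$, ordered coordinatewise, and functions $f_n\colon X_n\to\mathscr Y$ with*

$$\|f_n\|\le1,\qquad\varepsilon(f_n)\le1/n,\qquad\inf_nE(f_n)>0 .$$

*Remark.* The space $\mathscr H_d$ falls under (ii) for every $d\ge2$. Let $B_1,B_2$ project onto distinct nonorthogonal lines, and put $A_1=0$ and $A_2=B_1+B_2-1$. If (5.1) were solvable for every $\delta>0$, compactness would give a solution with $\delta=0$. But $0\le Z\le B_1,B_2$ forces $Z=0$, while $A_2$ has a positive eigenvalue.

*Proof.*

(i) Put $\theta=\varepsilon(f)/2$. Clearly $E(f)\ge\theta$. By induction, (5.1) extends to any two nonempty finite families.

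Fix $\delta>0$ and list $X$ as $x_1,\dots,x_n$ compatibly with its order. Choose $g(x_k)$ successively so that it lies above $f(x_k)-\theta$ and all $g(x_i)$ with $x_i<x_k$, and below $f(y)+\theta+k\delta$ for all $y\ge x_k$. This is possible because each lower bound is at most $f(y)+\theta+(k-1)\delta$. Then $g$ is isotone and $\|f-g\|\le\theta+n\delta$.

(ii) Choose $A_j\le B_i$, all of norm at most $1/7$, and $\delta_0>0$ for which (5.1) has no solution. Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb Z^4$ and put

$$\Omega=\{i(e_2-e_1)-j(e_1+e_3)-k(e_1+e_4):\ 1\le i,j,k\le n\},$$

$$X_n=\Omega+\{0,e_1,e_2,-e_3,-e_4\},$$

$$f_n(z)=(z_1B_1+z_2B_2-z_3A_1-z_4A_2)/n .$$

Since $\sum|z_i|\le7n$ on $X_n$, we have $\|f_n\|\le1$.

On $X_n$ the quantity $z_1+z_2-z_3-z_4$ is $0$ or $1$. Thus, if $z\le z'$, then $n(f_n(z')-f_n(z))$ is a sum of nonnegative terms $B_i-A_j$ and at most one further term $B_i$ or $-A_j$. Hence $\varepsilon(f_n)\le1/n$.

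Let $g$ be isotone and put $\delta=\|g-f_n\|$. Define

$$h(u)=n^{-2}\sum_{z\in\Omega}(g-f_n)(z+u).$$

Each $u\in\{e_2,-e_3,-e_4\}$ differs from $e_1$ by one of the three generators of $\Omega$. Telescoping therefore gives $\|h(u)-h(e_1)\|\le2\delta$.

Summing the inequalities $g(z)\le g(z+e_i)$ and $g(z-e_{2+j})\le g(z)$ over $\Omega$, we find

$$h(0)-h(e_i)\le B_i,\qquad A_j\le h(0)-h(-e_{2+j}),\qquad i,j=1,2 .$$

Consequently $Z=h(0)-h(e_1)+2\delta$ satisfies $A_j\le Z\le B_i+4\delta$. It follows that $4\delta>\delta_0$, and so $E(f_n)\ge\delta_0/4$ for all $n$. ∎
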